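# How many sample moments are needed to approximate a rough density experiment?

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from a density on the unit interval is determined, up to order, by its first $n$ moments. We ask how many of these can be omitted when the density is bounded away from zero and has Hölder exponent $\alpha\le 1/2$. The loss of information is measured by Le Cam's deficiency. For the deficiency to vanish, all but $o(n)$ of the moments must be kept. If $\alpha<1/2$, it tends to one once the number omitted is of larger order than $n^{(1+4\alpha)/(2+2\alpha)}$. It tends to zero if the number omitted is $o(n^\alpha/\log^{19}n)$. The critical exponent between these bounds is not determined. The proofs also show that omitting the last $k$ moments hides about $k$ observations. All but $O(k\log^{19}n)$ observations can be located to within any fixed negative power of $n$. For the uniform density and large $k$, a fixed multiple of $k$ of them cannot be located to within $n^{-5}$.

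**1. Introduction.** Fix $0<\alpha\le1/2$, $0<\epsilon<1$ and $M>0$. Let $\mathcal F$ be the set of densities on $[0,1]$ with
$$f\ge\epsilon,\qquad |f(x)-f(y)|\le M|x-y|^\alpha .$$
The experiment $\mathcal P$ observes a sample $X=(X_1,\dots,X_n)$ with law $P_f^n$, $f\in\mathcal F$. The uniform distribution is written $P_0$. The sub-experiment $\bar{\mathcal P}$ observes only
$$S=S(X)=\Big(\sum_jX_j,\ \sum_jX_j^2,\ \dots,\ \sum_jX_j^m\Big),$$
or equivalently the first $m$ nonconstant empirical coefficients in any basis of orthogonal polynomials. Let $\bar P_f$ be the law of $S$. The distance of Le Cam (1964) between the two experiments is the deficiency
$$\Delta_{n,m}=\inf_T\sup_{f\in\mathcal F}\|\bar P_fT-P_f^n\|_{TV}.$$
Here $T$ ranges over Markov kernels, and total variation is normalized to be at most one.

Carter (2001) asked how many coefficients such a reduction must retain. For the counts in $m$ equal cells, his Theorem 1 gives the bound $C\sqrt n\,m^{-\alpha}$; see also Mariucci (2016). In his Section 4 he turns to smoother bases for the Gaussian experiment, and leaves open how to use them for densities.

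The same upper bound holds for moments. One approximates $\log f$ by a polynomial, as in Barron and Sheu (1991), and uses the sufficiency of $S$ in the resulting exponential family. For exponents above $1/2$ this shows that $o(n)$ coefficients are enough. For $\alpha\le1/2$ it requires $m\gg n^{1/(2\alpha)}$, and here it can certainly be improved: Newton's identities give $\Delta_{n,m}=0$ for $m\ge n$.

Our objective is to find how far this improvement goes. Throughout, $1\le m<n$ and
$$k=n-m,\qquad \gamma=\frac{1+4\alpha}{2+2\alpha}.$$
Theorems 1, 2 and 4 state that
$$
\begin{aligned}
&\Delta_{n,m}\to1 &&\text{if }\alpha<1/2\text{ and }k/n^{\gamma}\to\infty,\\
&\liminf\Delta_{n,m}>0 &&\text{if }\liminf k/n>0,\\
&\Delta_{n,m}\to0 &&\text{if }k=o(n^{\alpha}/\log^{19}n).
\end{aligned}
$$
Thus the number of moments required is asymptotic to $n$ for every $\alpha\le1/2$. For $\alpha<1/2$ we have $\gamma<1$, so the number that can be spared lies between two powers of $n$ with exponents in $(0,1)$.

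The lower bounds do not follow from counting dimensions. If $\chi_1,\chi_2,\dots,\chi_N$ are cells and $\varphi=\sum_i(n+1)^i\mathbf 1_{\chi_i}$, then the single coefficient $\sum_j\varphi(X_j)$ determines all the counts. We must show that exact moments do not hide information in their digits in a similar way.

The closest lower bounds known to us compare density estimation with Gaussian experiments. They are due to Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). Like the latter, we use a prior made of bumps with random signs. The level sets of $S$ have been studied geometrically by Kostov (1989) and algebraically by Melánová, Sturmfels and Winter (2021). Work on super-resolution, such as Li and Liao (2017), treats stability under noise when there are more measurements than points. We know of no earlier bounds of the present kind for fewer than $n$ exact moments.

The method of Section 2 is related to the van Trees inequality (Gill and Levit, 1995) and the constrained Cramér–Rao bound (Gorman and Hero, 1990). Section 4 combines a Peierls-type modification with a union bound, in the manner of the $\varepsilon$-net theorem of Haussler and Welzl (1987).

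Constants $c,C>0$ may change from line to line. They do not depend on $n$, $m$ or $f$.

**2. Moving the sample without changing its moments.** Let $\psi$ be a smooth odd function supported in $[-1,1]$, with $|\psi|\le1$ and $\psi'\ne0$ on $[-1/2,1/2]$. For $h=1/N$ and $i=1,\dots,N-1$, put
$$\psi_i(y)=\psi(y/h-i),\qquad \Psi_i(x)=\sum_{j=1}^n\psi_i(x_j).$$
For a vector of signs $\tau$, put $f_\tau=1+a\sum_i\tau_i\psi_i$. At most two consecutive terms of this sum are nonzero at any point. There is a $c_0>0$ such that $f_\tau\in\mathcal F$ whenever $0\le a\le c_0h^\alpha$.

CONDITION A. *The amplitude satisfies $0\le a\le1/8$, and $\kappa=n^2h/k$ is at most one.*

Let $\mathbb P$ be the law under which the $\tau_i$ are independent fair signs and $X$ is a sample from $f_\tau$. Write $\rho$ for the marginal density of $X$.

Set $x_0=0$ and $x_{n+1}=1$. For $1\le j\le n$, let $r_j$ be the number of $l\in\{0,\dots,n+1\}\setminus\{j\}$ with $|x_j-x_l|\le4h$. Since $f_\tau\le5/4$ and $nh\le1$, binomial moment bounds give, for each fixed $d\ge1$,
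$$\mathbb E(r_j^d\mid\tau)\le C_d\,nh,\qquad \mathbb E\sum_jr_j^d\le C_d\,\kappa k.\tag{2.1}$$

We will move only isolated points. Take a smooth even function $\omega$ with values in $[0,1]$, equal to zero on $[-3,3]$ and to one outside $(-4,4)$. Define
$$w_j(x)=\prod_{\substack{0\le l\le n+1\\ l\ne j}}\omega\Big(\frac{x_j-x_l}h\Big).$$
Call a smooth vector field $V$ on $[0,1]^n$ *admissible* if each component $V_j$ vanishes outside the closed support of $w_j$.

Near that support, the signs occurring in $f_\tau(x_j)$ occur in no other factor $f_\tau(x_l)$. Averaging over them shows that $\partial_j\rho=0$ there. Also $V_j$ vanishes when $x_j\in\{0,1\}$. Hence every admissible field satisfies
$$\mathbb E\operatorname{div}V=\int\operatorname{div}(\rho V)=0.\tag{2.2}$$

If $V$ is admissible, so is $V\operatorname{div}V-(V\cdot\nabla)V$. Applying (2.2) to this field gives
$$\mathbb E(\operatorname{div}V)^2=\mathbb E\sum_{j,l}\partial_lV_j\,\partial_jV_l.\tag{2.3}$$
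This is the flat version of the variance formula for Skorokhod integrals (Nualart, 2006).

LEMMA 1. *Under Condition A there are admissible fields $V^1,\dots,V^{N-1}$ with the following properties.*

(i) *$V^i\cdot\nabla S=0$ for every $i$.*

(ii) *The matrix $G_{ii'}=V^i\cdot\nabla\Psi_{i'}$ is symmetric and nonnegative definite, with operator norm at most $C$. Moreover $\mathbb P(\operatorname{tr}G<ck)\le C\kappa$.*

(iii) *$\sum_i\mathbb E(\operatorname{div}V^i)^2\le Ck$.*

PROOF OF LEMMA 1. *Construction.* Let $R=\sum_j(1-w_j)$. Then $R\le\sum_jr_j$, so $\mathbb P(R>k/4)\le C\kappa$. Let $\chi=\chi_0(R/k)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[0,1/4]$ and vanishes on $[1/2,\infty)$.

Where $R<k$, more than $m$ of the weights are positive, and the corresponding points are distinct. Therefore
$$\mathcal N_x=\big\{(w_jt(x_j))_{j=1}^n:\ t\text{ a polynomial of degree}<m\big\}$$
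has dimension $m$ and depends smoothly on $x$. Let $\Pi$ be the orthogonal projection onto $\mathcal N_x^\perp$. It has rank $k$. Define
$$Y_{ji}=w_j\,h\psi_i'(x_j),\qquad U=\chi\Pi Y,\qquad V^i_j=h\,w_jU_{ji},$$
with $U=0$ where $R\ge k$. These fields are admissible. The columns of $U$ are orthogonal to $\mathcal N_x$, which proves (i).

No support of a $\psi_i$ contains two points of positive weight, so the rows of $Y$ are orthogonal. The squared length of row $j$ lies between $cw_j^2$ and $Cw_j^2$. Thus $Y$, $U$ and $G=\chi Y^{\mathsf T}\Pi Y$ have bounded operator norms. When $R\le k/4$,
$$\operatorname{tr}G\ge c\sum_j\Pi_{jj}w_j^2\ge c(k-2R)\ge ck/2 .$$
This proves (ii).

*Derivatives of the weights.* Put
$$\beta_{jl}=Ch^{-1}\mathbf 1\{|x_j-x_l|\le4h\}\quad(j\ne l),\qquad \beta_{jj}=Ch^{-1}r_j.$$
For a suitable $C$,
$$|\partial_lw_j|\le\beta_{jl},\qquad w_l|\partial_lw_j|\le\beta_{jl}w_j.\tag{2.4}$$
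For $j\ne l$, the second inequality holds because $w_l\le\omega((x_j-x_l)/h)$, and this is the factor of $w_j$ that is differentiated. For $j=l$ it follows from the first.

Let $H_{jl}=(x_j-x_l)^{-1}$ when $|x_j-x_l|\ge h$, and $H_{jl}=0$ otherwise. Direct integration gives $\mathbb EH_{jl}^2\le C/h$. Together with (2.1), this yields
$$\mathbb E\sum_{j,l}(\beta_{jl}^2+H_{jl}^2)\le Ck/h^2.\tag{2.5}$$

*Derivatives of the projection.* Fix $l$ with $w_l>0$. Take $u\in\mathcal N_x^\perp$ and $\nu=(w_jt(x_j))_j\in\mathcal N_x$. Differentiating the identity $\Pi\nu=0$ with $t$ held fixed gives
$$\langle u,(\partial_l\Pi)\nu\rangle=-\sum_ju_j(\partial_lw_j)t(x_j)-u_lw_lt'(x_l).$$

The last term can be expressed without a derivative. The divided difference $(t(y)-t(x_l))/(y-x_l)$ is again a polynomial in $y$ of degree less than $m$. Orthogonality of $u$ to $\mathcal N_x$ therefore gives
$$u_lw_lt'(x_l)=-\sum_{j\ne l}H_{jl}u_jw_j\{t(x_j)-t(x_l)\}.\tag{2.6}$$

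By (2.4) we may write $w_l\partial_lw_j=\theta_{jl}w_j$ with $|\theta_{jl}|\le\beta_{jl}$. Then
$$\langle u,w_l(\partial_l\Pi)\nu\rangle=\sum_j(w_lH_{jl}-\theta_{jl})u_j\nu_j-\nu_l\sum_jH_{jl}w_ju_j .$$
The matrix $\partial_l\Pi$ is symmetric, and its diagonal blocks relative to $\mathcal N_x\oplus\mathcal N_x^\perp$ vanish. Writing $\|\cdot\|_2$ for the Hilbert–Schmidt norm, we conclude that
$$\|w_l\partial_l\Pi\|_2^2\le C\sum_j(\beta_{jl}^2+H_{jl}^2).\tag{2.7}$$

*The divergence.* Expanding the product and using (2.4),
$$|\partial_l(w_jU_{ji})\,\partial_j(w_lU_{li})|\le\big(|w_l\partial_lU_{ji}|+\beta_{jl}|U_{ji}|\big)\big(|w_j\partial_jU_{li}|+\beta_{jl}|U_{li}|\big).$$
The rows of $U$ have bounded length. Thus (2.3) and the Cauchy–Schwarz inequality give
$$\sum_i\mathbb E(\operatorname{div}V^i)^2\le Ch^2\,\mathbb E\Big[\sum_l\|w_l\partial_lU\|_2^2+\sum_{j,l}\beta_{jl}^2\Big].$$

There are three terms in $\partial_lU$.

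- For the term $(\partial_l\chi)\Pi Y$, use $|\partial_l\chi|\le Cr_l/(kh)$ and $\|\Pi Y\|_2^2\le Ck$. Its contribution to the expected sum is at most $C/h^2$.
- The term $\chi(\partial_l\Pi)Y$ contributes at most $Ck/h^2$, by (2.7) and (2.5).
- For the term $\chi\Pi\,\partial_lY$, write $\partial_lY$ as a sum of two matrices. Row $j$ of the first has length at most $C\beta_{jl}$. The second is zero outside row $l$, and that row has length at most $C/h$. Hence $\|\Pi\partial_lY\|_2^2\le C(\sum_j\beta_{jl}^2+\Pi_{ll}/h^2)$. Since $\sum_l\Pi_{ll}=k$, the contribution is at most $Ck/h^2$.

This proves (iii). $\square$

LEMMA 2. *Under Condition A, every possibly randomized estimator $e(S)$ satisfies*
$$\mathbb P\big\{|\Psi(X)-e(S)|^2\le\eta k\big\}\le C\big(\kappa+\sqrt\eta+1/k\big),\qquad\eta>0.$$

PROOF OF LEMMA 2. First suppose that $e$ is a smooth function. Put $D=\Psi-e(S)$. Let $\zeta$ be smooth and nonincreasing, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put $Z=\zeta(|D|^2/(\eta k))$.

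By Lemma 1(i), $V^i\cdot\nabla D_{i'}=G_{ii'}$. Applying (2.2) to $Z\sum_iD_iV^i$ gives
$$\mathbb E[Z\operatorname{tr}G]=-\mathbb E\Big[Z\sum_iD_i\operatorname{div}V^i\Big]-\frac2{\eta k}\,\mathbb E\Big[\zeta'\Big(\frac{|D|^2}{\eta k}\Big)D^{\mathsf T}GD\Big].$$
Both integrands on the right vanish unless $|D|^2\le2\eta k$. By Lemma 1,
$$\mathbb E[Z\operatorname{tr}G]\le C\sqrt\eta\,k+C.$$

This inequality extends to measurable $e$ by almost sure approximation and bounded convergence. It extends to randomized $e$ by conditioning on the randomization. Finally, Lemma 1(ii) shows that its left side is at least $ck\{\mathbb P(|D|^2\le\eta k)-C\kappa\}$. $\square$

**3. Lower bounds on the deficiency.** Lemma 2 says that a simulated sample must differ from the true one on many bumps. We turn this into a test that detects the simulation.

THEOREM 1. *If $0<\alpha<1/2$ and $(n-m)/n^\gamma\to\infty$, then $\Delta_{n,m}\to1$.*

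PROOF OF THEOREM 1. Fix small constants $\kappa_0$ and $\eta$. Take
$$N=\lceil n^2/(\kappa_0k)\rceil,\qquad a=c_0h^\alpha .$$
Then Condition A holds for large $n$, with $\kappa\le\kappa_0$, and every $f_\tau$ belongs to $\mathcal F$. The hypothesis implies
$$a\to0,\qquad ak/\sqrt n\to\infty,\qquad a^2k\to\infty.\tag{3.1}$$

Let $X'$ be produced from $S$ by an arbitrary kernel $T$. All the bounds below are uniform in $T$. Put $\Psi=\Psi(X)$ and $D=\Psi(X')-\Psi$. The test statistic is
$$\Gamma_\tau(x)=2\langle\tau,\Psi(x)\rangle-a|\Psi(x)|^2 ,$$
and it satisfies
$$\Gamma_\tau(X')-\Gamma_\tau(X)=2\langle\tau-a\Psi,D\rangle-a|D|^2.\tag{3.2}$$

*The cross term.* Given $X$, the signs are independent of $X'$. Their law is proportional to $\prod_jf_\tau(X_j)$, so they form a nearest-neighbour Markov field. Define
$$b_i=\mathbb E\big(\tau_i\mid X,\ \tau_{i'}\text{ for }|i'-i|\ge2\big).$$
Given $X$, the difference $\tau_i-b_i$ depends only on $\tau_{i-2},\tau_i,\tau_{i+2}$. It is orthogonal to $\tau_{i'}-b_{i'}$ whenever $|i-i'|\ge4$. Therefore
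$$\mathbb E\big(\langle\tau-b,D\rangle^2\mid X,X'\big)\le C|D|^2.\tag{3.3}$$

Let $N_i$ be the number of observations in the support of $\psi_i$. The conditional mean of $\tau_i$, given $X$ and all the other signs, is
$$\tanh\Big(\sum_j\operatorname{artanh}\frac{a\psi_i(X_j)}{f_\tau(X_j)-a\tau_i\psi_i(X_j)}\Big)=a\Psi_i+O(a^2N_i^2).$$
Hence $|b_i-a\Psi_i|\le Ca^2N_i^2$.

Suppose the support of $\psi_i$ contains a point with $r_j=0$. The signs in $f_\tau(X_j)$ then occur in no other factor, and $b_i=a\Psi_i$ exactly. Otherwise $N_i\le2r_j$ for each point $X_j$ in the support. By (2.1),
$$\mathbb E|b-a\Psi|^2\le Ca^4\,\mathbb E\sum_jr_j^4\le Ca^4k.\tag{3.4}$$

Equations (3.3) and (3.4) show that
$$|\langle\tau-a\Psi,D\rangle|\le|D|\cdot O_{\mathbb P}(1+a^2\sqrt k).$$
By (3.1), $1+a^2\sqrt k=o(a\sqrt k)$. Lemma 2 and (3.2) now give
$$\mathbb P\big\{\Gamma_\tau(X')\le\Gamma_\tau(X)-a\eta k/2\big\}\ge1-C(\kappa_0+\sqrt\eta)-o(1).\tag{3.5}$$

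*The test.* Replacing $X_j$ by an independent copy changes $\Gamma_\tau(X)$ by at most $C(1+r_j+r_j')$, where $r_j'$ is the neighbour count after replacement. The Efron–Stein inequality (Steele, 1986) bounds the variance by half the sum of the expected squared changes. By (2.1),
$$\operatorname{Var}(\Gamma_\tau(X)\mid\tau)\le Cn=o(a^2k^2).$$

Define
$$B_\tau=\{x:\Gamma_\tau(x)\ge\mathbb E(\Gamma_\tau(X)\mid\tau)-a\eta k/4\}.$$
Chebyshev's inequality gives $\mathbb P(X\in B_\tau)\to1$. Combined with (3.5), it also gives
$$\mathbb P(X'\in B_\tau)\le C(\kappa_0+\sqrt\eta)+o(1).$$
So $\|\bar P_{f_\tau}T-P_{f_\tau}^n\|_{TV}$, averaged over $\tau$, is at least $1-C(\kappa_0+\sqrt\eta)-o(1)$. Since $\kappa_0$ and $\eta$ are arbitrary, the theorem follows. $\square$

At $\alpha=1/2$ the quantity $ak/\sqrt n$ stays bounded, and we compare just two densities.

THEOREM 2. *Let $0<\alpha\le1/2$ and $0<\delta<1$. There is a $c>0$ such that $\Delta_{n,m}\ge c$ for all large $n$ and all $m\le(1-\delta)n$.*

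PROOF OF THEOREM 2. Constants in this proof may depend on $\delta$, and expectations are under $P_0^n$. Apply Lemma 2 with $a=0$ and $N=\lceil n^2/(\kappa_0k)\rceil$. Choose $\kappa_0$ and $\eta$ so that its bound is at most $1/2$. Then $h\asymp1/n$ and
$$\sum_i\mathbb E\operatorname{Var}(\Psi_i\mid S)\ge cn.$$
Averaging over signs produces a function $g=\sum_i\tau_i\psi_i$ such that
$$Z=n^{-1/2}\sum_jg(X_j)\quad\text{satisfies}\quad\mathbb E\operatorname{Var}(Z\mid S)\ge c,\qquad\mathbb EZ^4\le C.$$

Put $\bar Z=\mathbb E(Z\mid S)$ and $J(t)=\mathbb E(Z-t)_+-\mathbb E(\bar Z-t)_+$. Then
$$\int J(t)\,dt=\tfrac12\mathbb E\operatorname{Var}(Z\mid S),\qquad0\le J(t)\le C|t|^{-3}.$$
Consequently $J(t)\ge c$ for some $|t|\le C$.

For a small constant $\sigma>0$, the density $f=1+\sigma g/\sqrt n$ belongs to $\mathcal F$. Its likelihood ratio $\Lambda=\prod_jf(X_j)$ satisfies
$$\mathbb E(\Lambda-1-\sigma Z)^2=\Big(1+\frac{\sigma^2\int g^2}{n}\Big)^n-1-\sigma^2\!\int g^2\le C\sigma^4 .$$
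With $\bar\Lambda=\mathbb E(\Lambda\mid S)$ and $\xi=1+\sigma t\in[0,2]$, it follows that
$$\mathbb E(\Lambda-\xi)_+-\mathbb E(\bar\Lambda-\xi)_+\ge c\sigma-C\sigma^2.$$
The two terms on the left are the largest values of "power minus $\xi$ times size" among tests based on $X$ and on $S$. Their difference is therefore at most $(1+\xi)\Delta_{n,m}$. Take $\sigma$ small. $\square$

**4. Recovering the sample from its moments.** Fix $A\ge5$; constants may now depend on $A$. Say that $x'\in[0,1]^n$ *matches $x$ with $d$ exceptions* if, after a permutation, $|x_j-x_j'|\le n^{-A}$ for all but at most $d$ indices.

Two samples with the same moments are the roots of polynomials $p$ and $p+q$ with $\deg q<k$. Roots can move appreciably only where $|q|$ comes close to $|p|$. We show that this happens in few places, simultaneously for all relevant $q$.

Let $n$ be large and $L=\lceil\log n\rceil$. Divide $[0,1]$ into $\lfloor n/L^8\rfloor$ equal *blocks*. Divide each block into $L^6$ equal *cells*, of length $\lambda\in[L^2/n,2L^2/n]$. Call a configuration *full* if it has a point in every cell. Let $\Omega$ be the event that

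(a) the observations are at least $n^{-4}$ apart;

(b) every cell contains between $1$ and $CL^2$ observations;

(c) the count in every block $I$ differs from $nP_f(I)$ by at most $L^5$.

A union bound and Bernstein's inequality give $P_f^n(\Omega^c)\le Cn^{-2}$.

Put $p(y)=\prod_j(y-X_j)$. For a continuous function $\phi\ge0$ on $[0,1]$ and a block $I$, define
$$Q_I=\sup\{t\ge0:\ \phi\ge t|p|\text{ throughout some cell of }I\}.$$

LEMMA 3. *Let $u=C_1L^3$ for a fixed $C_1\ge1$. For large $n$, every $f\in\mathcal F$, every nonrandom $\phi$ and every $d\ge1$,*
$$P_f^n\Big(\Omega,\ \max_IQ_I\le1,\ \#\{I:Q_I\ge e^{-u}\}\ge dL^{10}+3\Big)\le L^{10}e^{-cd}.$$

PROOF OF LEMMA 3. Discard the last three blocks. Pair every remaining block $I$ with the block $I'$ three places to its right. Sort the blocks $I$ into $L^{10}$ classes by the residue of their index. On the event in the lemma, some class contains at least $d$ blocks with $Q_I\ge e^{-u}$. It is enough to bound the probability for one class by $e^{-cd}$.

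*Independence.* Condition on which observations fall in each pair $I\cup I'$ of the class, and on the positions of all other observations. The configurations in the different pairs are then independent. We may assume that each pair contains at most $CL^8$ points, since otherwise $\Omega$ fails.

For each $I$, modify $p$ by moving the roots in every other pair of the class to the left endpoint of that pair. On $I$, this changes $\log|p|$ by at most
$$C\sum_{j=1}^n\frac{L^8}{jL^{10}}\le1.$$
Let $\tilde Q_I$ be defined using the modified polynomial. The $\tilde Q_I$ are conditionally independent, and $e^{-1}Q_I\le\tilde Q_I\le eQ_I$.

*A local modification.* Let $E_I$ be the event that (c) holds for $I$ and $I'$ and that $e^{-u-1}\le\tilde Q_I\le e$. Let $F_I=\{\tilde Q_I>e\}$. With $P$ denoting the conditional probability, we claim that
$$P(E_I)\le C_2P(F_I).\tag{4.1}$$

Let $s=\lceil2u+6\rceil$. Suppose the counts in $I$ and $I'$ are $\nu$ and $\nu'$, and that they satisfy (c). Choose $s$ points of $I'$ at random and replace them by independent draws from $P_f(\cdot\mid I)$. The resulting unordered configuration has the conditional law given the counts $\nu+s$ and $\nu'-s$.

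Every replacement at least halves the absolute value of the polynomial throughout $I$. Since $2^s>e^{u+2}$, the operation carries $E_I$ into $F_I$. Thus
$$P(E_I\mid\nu)\le P(F_I\mid\nu+s).$$
The binomial probabilities of the two counts have ratio
$$\frac{P(\nu)}{P(\nu+s)}\le\Big(\frac{(\nu+s)P_f(I')}{(\nu'-s)P_f(I)}\Big)^s=\big(1+O(L^{-3})\big)^s\le C_2 .$$
Summing over $\nu$ proves (4.1).

Now put $\vartheta=1+1/C_2$. By independence and (4.1),
$$E\prod_I\mathbf 1_{F_I^c}\,\vartheta^{\mathbf 1_{E_I}}=\prod_I\big\{1-P(F_I)+(\vartheta-1)P(E_I)\big\}\le1.$$
So the probability that no $F_I$ occurs while at least $d$ of the $E_I$ occur is at most $\vartheta^{-d}$. This event contains the one we had to bound. $\square$

LEMMA 4. *There is a constant $C_*$ such that, for large $n$ and every $f\in\mathcal F$, the following holds with probability at least $1-Cn^{-2}$. The sample $X$ is full, and every full $x'\in[0,1]^n$ with $S(x')=S(X)$ matches $X$ with $C_*kL^{19}$ exceptions.*

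PROOF OF LEMMA 4. Suppose $\Omega$ holds, and let $x'$ be such a configuration. By Newton's identities,
$$q(y)=\prod_j(y-x_j')-p(y)$$
has degree less than $k$. We may assume $q\ne0$.

Call $X_j$ *moved* if no point of $x'$ lies within $n^{-A}$ of it. By (a), distinct unmoved observations have distinct partners in $x'$. It remains to count the moved observations.

*Moved points.* If $X_j$ is moved, then $|q(z)|\ge|p(z)|$ at one of the two points $z=X_j\pm n^{-A}$. Otherwise $p+q$, like $p$, would change sign between them. This point $z$ is at least $n^{-A}$ from every observation. For $y$ in the cell of $X_j$, property (b) gives
$$\log\frac{|p(y)|}{|p(z)|}\le\sum_l\log\Big(1+\frac{2\lambda}{|z-X_l|}\Big)\le CL^3.\tag{4.2}$$
Indeed, the $O(L^2)$ points within $3\lambda$ of $z$ contribute $O(L)$ each. The points in a cell $i$ places away contribute $O(L^2/i)$ in total.

Call a cell $J$ *regular* if
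$$\sum_\zeta\min\Big\{1,\frac{\lambda}{\operatorname{dist}(\zeta,J)}\Big\}\le\frac1{10},$$
where the sum runs over the complex zeros of $q$, with multiplicity. The left side, summed over all cells, is at most $CkL$. Hence there are at most $CkL$ irregular cells, containing at most $CkL^3$ observations.

If $y$ lies in a regular cell and $|z-y|\le2\lambda$, then $|q(z)|\le e^{1/5}|q(y)|$. With (4.2), this shows that
$$|q|\ge e^{-CL^3}|p|\quad\text{throughout any regular cell containing a moved point.}\tag{4.3}$$
If there is no such cell, we are done. Assume that there is one.

*A finite family of minorants.* Write
$$|q(y)|=q_0\prod_{|\zeta|\le n}|y-\zeta|\prod_{|\zeta|>n}|1-y/\zeta|.$$
On $[0,1]$ the last product lies in $[1/4,e]$. Round each zero with $|\zeta|\le n$ to a nearest point $\hat\zeta$ of $n^{-3}(\mathbb Z+\mathrm i\mathbb Z)$, and set
$$\phi(y)=e^{\lfloor\log q_0\rfloor-2}\prod_{|\zeta|\le n}\big(|y-\hat\zeta|-n^{-3}\big)_+ .$$
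Then $\phi\le|q|$ on $[0,1]$, and $\phi$ vanishes in a neighbourhood of each zero of $q$ in $[0,1]$. On regular cells all zeros are at distance at least $10\lambda$, so $\phi\ge e^{-5}|q|$ there.

On a regular cell containing a moved point we have $e^{-1/5}n^{-An}\le|q|\le2$. The first product in the formula for $|q|$ lies between $n^{-k}$ and $(n+1)^k$ on that cell. Therefore $|\log q_0|\le CnL$. There are $O(n^8)$ choices for each $\hat\zeta$. Thus $\phi$ belongs to a nonrandom family of at most $e^{CkL}$ functions.

*The count.* Every cell contains a point $y$ of $x'$, and $|q(y)|=|p(y)|$ at that point. If this common value is positive, then $\phi(y)\le|p(y)|$. If it is zero, then $\phi$ vanishes near $y$. In either case $\phi\ge t|p|$ cannot hold throughout the cell for any $t>1$. Hence $Q_I\le1$ for every block.

By (4.3), for a suitable constant $C_1$, each block that contains a moved point in a regular cell has $Q_I\ge e^{-C_1L^3}$. Apply Lemma 3 to every function in the family, with $d$ a sufficiently large multiple of $kL$. Outside an event of probability $n^{-2}$, which does not depend on $x'$, there are at most $CkL^{11}$ such blocks. Each contains at most $CL^8$ observations. $\square$

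Let $\mathcal R$ be the set of configurations with the property in Lemma 4. It does not depend on $f$. It is semialgebraic, hence Borel. Define the kernel
$$T_*(s,\cdot)=P_0^n(\,\cdot\mid X\in\mathcal R,\ S=s),\tag{4.4}$$
with an arbitrary definition where this is undetermined.

THEOREM 3. (i) *For large $n$ and every $f\in\mathcal F$, a draw from $T_*(S,\cdot)$ matches $X$ with $Ck\log^{19}n$ exceptions, with probability at least $1-Cn^{-2}$.*

(ii) *For every $\varepsilon>0$ there are $c,k_0>0$ with the following property. If $k\ge k_0$ and the sample is uniform, then any estimator based on $S$ matches $X$ with $ck$ exceptions with probability at most $\varepsilon$.*

PROOF OF THEOREM 3. On the event $X\in\mathcal R$, the draw is almost surely full and has the same moments as $X$. Part (i) follows from Lemma 4.

For (ii), let $X'$ be the estimator. Use Section 2 with $a=0$ and $N=\lceil n^2/(\kappa_0k)\rceil$. Write $[v]$ for the vector $v$ with its coordinates truncated to $[-1,1]$. Since $|\Psi_i|\le N_i$, (2.1) gives
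$$\mathbb E\big|\Psi(X)-[\Psi(X)]\big|^2\le\mathbb E\sum_iN_i^2\mathbf 1\{N_i\ge2\}\le C\kappa_0k.$$
If $X'$ matches $X$ with $ck$ exceptions, then
$$\big|[\Psi(X)]-[\Psi(X')]\big|^2\le2\sum_i|\Psi_i(X)-\Psi_i(X')|\le C(ck+n^{1-A}/h)\le C(ck+1/\kappa_0).$$
This is at most $\eta k/4$ when $c$ is small and $k$ is large. Apply Markov's inequality to the first display and Lemma 2 to $e=[\Psi(X')]$. The probability of a match is then at most
$$C(\kappa_0/\eta+\kappa_0+\sqrt\eta+1/k).$$
Choose $\eta$, then $\kappa_0$, then $c$ and $k_0$. $\square$

**5. The number of coefficients.**

5.1. *Omitting moments.* The kernel (4.4) also bounds the deficiency.

THEOREM 4. *For $0<\alpha\le1/2$ and $1\le m<n$,*
$$\Delta_{n,m}\le C\,(n-m)\,n^{-\alpha}\log^{19}n.$$

PROOF OF THEOREM 4. We may assume that $n$ is large and $m\ge n/2$. Take $A=\max\{5,2/\alpha\}$.

The function $\log f$ is bounded and $\alpha$-Hölder, uniformly over $\mathcal F$. Jackson's theorem gives a polynomial $t$ of degree at most $m$ with $\|\log f-t\|_\infty\le Cm^{-\alpha}$. Markov's inequality for polynomials gives $\|t'\|_\infty\le2m^2\|t\|_\infty\le Cn^2$. Both results are in DeVore and Lorentz (1993).

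Let $x,x'\in\mathcal R$ have the same moments. Then $\sum_jt(x_j)=\sum_jt(x_j')$. Apply Lemma 4's matching to the function $\log f-t$, treating the exceptional and matched points separately. This gives
$$\Big|\sum_j\log f(x_j)-\sum_j\log f(x_j')\Big|\le CkL^{19}m^{-\alpha}+Cn\big(n^{-A\alpha}+n^{2-A}\big)\le\delta,$$
where $\delta=CkL^{19}n^{-\alpha}$.

Under $P_f^n(\cdot\mid\mathcal R)$, the conditional law of $X$ given $S$ has a density with respect to $T_*(S,\cdot)$ that is proportional to $\prod_jf(x_j)$. This density is therefore at least $e^{-\delta}$, and the two conditional laws are within $\delta$ in total variation. Removing the conditioning on $\mathcal R$ gives
$$\|\bar P_fT_*-P_f^n\|_{TV}\le\delta+2P_f^n(\mathcal R^c)\le\delta+Cn^{-2}.\qquad\square$$

Let $m^*(n,\varepsilon)$ be the least $m\ge1$ with $\Delta_{n,m}\le\varepsilon$. Theorems 1 and 4 have the following consequence.

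COROLLARY. *For $0<\alpha<1/2$ and $0<\varepsilon<1$, there are constants $c,C>0$ such that, for large $n$,*
$$\frac{c\,n^{\alpha}}{\log^{19}n}\ \le\ n-m^*(n,\varepsilon)\ \le\ C\,n^{(1+4\alpha)/(2+2\alpha)}.$$

The leading term $m^*\sim n$ is exact, and Theorem 3 gives the number of hidden observations up to a logarithmic factor. The two exponents in the Corollary do not agree, and we do not claim that either is optimal.

5.2. *Fourier coefficients.* Theorems 1 and 2 also hold for periodic densities when $m$ is even and $S$ consists of the sums of $\cos(2\pi lX_j)$ and $\sin(2\pi lX_j)$ for $1\le l\le m/2$. The densities $f_\tau$ are already periodic, and only Lemma 1 needs to be changed.

Define $\mathcal N_x$ using trigonometric polynomials of degree at most $m/2$, and replace $k$ by $n-m-1$. In place of the divided difference use
$$\{t(y)-t(x_l)\}\,\pi\cot\pi(y-x_l).$$
This belongs to the same space and equals $t'(x_l)$ at $y=x_l$. Set $H_{jl}=\pi\cot\pi(x_j-x_l)$ when the two points are at circular distance at least $h$, and $H_{jl}=0$ otherwise. Then (2.5) and (2.6) remain valid, and the rest of Sections 2 and 3 is unchanged. The results of Sections 4 and 5.1 are asserted only for moments.
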